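\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Dir}{\mathcal{V}}
\newcommand{\Cx}{\mathcal{K}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\emph{#1.}}

\title{Powering polynomial matrices of fixed size and degree\\
in linear time, without divisions, over any field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bostan, Neiger and Yurkevich proved that, in characteristic zero, the $N$th power
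of a polynomial matrix of fixed size and degree can be computed in $O(N)$ field
operations. They asked whether this can be done without divisions. We show that
$O(N)$ additions, subtractions and multiplications suffice, when constants from the
prime field are allowed. In characteristic zero, the only constant needed besides $1$
is the inverse of one integer that does not depend on the entries of the matrix. The
bound holds over every commutative algebra over a field, uniformly in the
characteristic. For a fixed number $k$ of variables it becomes $O(N^k)$. The same
holds for terms of polynomial C-finite sequences and for modular powers. The main
idea is to unroll recurrences on the quotients of the unknown coefficients by powers
of the unwanted denominator, and to handle the remainders by induction on the number
of input parameters.
\end{abstract}

\section{Introduction}

Let $M(x)$ be a square polynomial matrix of fixed size and degree. Its power $M(x)^N$
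is described by $O(N)$ coefficients. Binary powering finds them in $O(\MM(N))$
operations, where $\MM(N)$ is the cost of multiplying polynomials of degree $N$. It
only adds, subtracts and multiplies, so it works over every commutative ring.

Bostan, Neiger and Yurkevich~\cite[Thm.~1.1]{BNY} lowered the cost to $O(N)$ over
fields of characteristic zero. They showed that the coefficients of an entry of
$M(x)^N$ satisfy a recurrence whose order and degree do not grow with $N$, and they
unrolled it. Every step divides by the leading coefficient of the recurrence. This
coefficient depends on the entries of $M$. When it vanishes, the algorithm has to
detect this and proceed differently, and over a ring it may be neither zero nor
invertible. Right after their theorem, they leave open the following question.
\begin{center}
\emph{Can the complexity $O(N)$ be reached with $+$, $-$ and $\times$ only?}
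\end{center}

\myparagraph{Main result}
We consider the three problems of~\cite{BNY}, over a commutative ring $R$ and in $k$
variables. Write $x=(x_1,\dots,x_k)$. All input polynomials have total degree at most
$d$ in $x$.
\begin{itemize}
\item \textsc{SeqTerm}: from $u_0,\dots,u_{r-1}\in R[x]$ and a recurrence
$u_{n+r}=q_{r-1}u_{n+r-1}+\dots+q_0u_n$ with $q_i\in R[x]$, compute $u_N$.
\item \textsc{BivModPow}: from $P,Q\in R[x][y]$, with $P$ monic of degree $r$ in $y$
and $\deg_yQ\le r$, compute $Q^N\bmod P$.
\item \textsc{PolMatPow}: from $M\in R[x]^{r\times r}$, compute $M^N$.
\end{itemize}
A \emph{division-free program} is a straight-line program that applies $+,-,\times$ to
its inputs and to constants. It contains no test. Its \emph{length} is its number of
operations.

\begin{theorem}\label{thm:main}
Fix $r,d,k\ge1$. There is a constant $C=C(r,d,k)$ with the following property. Let
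$N\ge1$ and let $\FF$ be $\QQ$ or $\FF_p$ for any prime $p$. Each of the three
problems is solved by a division-free program of length at most $CN^k$, with constants
in $\FF$, which is correct for all inputs over all commutative $\FF$-algebras $R$.

For $\FF=\QQ$, the constants can be restricted to $1$ and $1/D$, for one nonzero
integer $D$ independent of the input.
\end{theorem}

For $k=1$ this answers the question in the usual model of algebraic complexity, in
which constants are allowed. It also removes the assumption on the characteristic
from~\cite[Thm.~1.1]{BNY}, and replaces fields by algebras over fields. The programs
can be written down in polynomial time (Remark~\ref{rem:uniform}).

The theorem has two limitations. We do not know how to dispense with $1/D$, so we do
not obtain $O(N)$ over the ring $\ZZ$. Also, our proof gives no useful bound on $C$,
and we make no claim of practical efficiency.

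\myparagraph{Previous work}
The closest result is that of~\cite{BNY}, which builds on a recurrence for powers of
polynomials used in~\cite{FS,BGS}. Recurrences for multi-indexed sequences are
unrolled, again with divisions, in~\cite{EZ}. The division-free methods
of~\cite{Fid,BM} cost $O(\MM(N))$ for $k=1$, like binary powering. Over any ring,
$\MM(N)=O(N\log N\log\log N)$~\cite{CK}. Recent preprints give $O(N(\log N)^{1-\eta})$
for Fourier transforms and convolutions over $\mathbb{C}$, with a small
$\eta>0$~\cite{OAI,YL}, which is still superlinear. Strassen's elimination of
divisions~\cite{Str} has an overhead that grows with the degree of the output in the
inputs, here of order $N$. We know of no earlier linear division-free bound for these
problems in characteristic zero.

Several of our tools are known. Grouping the steps of a recurrence and using
multipoint evaluation is the baby-step/giant-step method of~\cite{CC,BGS};
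see~\cite{Joh} for recurrences with parameters. Lemma~\ref{lem:rec} is a version of
the contiguity relations for Mellin transforms~\cite{LS,NP,MT}. We prove the precise
form we need by the residue argument of Deligne and of Esnault and
Viehweg~\cite{Del,EV}. Lemma~\ref{lem:path} is the conformal decomposition underlying
Graver bases~\cite{Gra}. The use of the Frobenius map in Section~\ref{sec:charp} is
classical, see e.g.~\cite{BCD}. On its own, it gives a linear bound with a constant
that depends on $p$. The contribution here is the elimination of divisions by
induction on the parameters, in Sections~\ref{sec:digits} and~\ref{sec:segments}.

\myparagraph{Outline}
Section~\ref{sec:example} presents the idea on powers of a single polynomial.
Section~\ref{sec:arrays} gives recurrences for the coefficients of a rational series
with parameters. Section~\ref{sec:segments} uses them to compute these coefficients
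along a segment in linear time. Theorem~\ref{thm:main} is deduced in
Section~\ref{sec:impact}.

\myparagraph{Basics of complexity and rational arrays}
Over any commutative ring, a polynomial of degree at most $n$ can be evaluated at $n$
points in $O(n\log^3(2n))$ operations $+,-,\times$; this follows from~\cite{CK}
and~\cite[Ch.~10]{GG}. We write $|\cdot|$ for the maximum norm and
$\Ball(\beta,w)=\{\gamma\in\ZZ^m:|\gamma-\beta|\le w\}$.

Let $S=\QQ[c_1,\dots,c_s]$, where the $c_i$ stand for the inputs, and let
$X=(X_1,\dots,X_m)$ with $m\ge1$. A \emph{rational array} over $S$ in dimension $m$ is
a map $F:\ZZ^m\to S^\rho$ such that
\[
\sum_{\beta}F(\beta)X^\beta=\Phi/\Psi,\qquad
\Phi\in S[X^{\pm1}]^\rho,\quad \Psi\in S[X],\quad\Psi(0)=1,
\]
where $1/\Psi$ is expanded in $S[[X]]$. Only $O(|\beta|+1)$ terms of
$\sum_n\Phi\,(1-\Psi)^n$ contribute to $F(\beta)$. Hence the entries of $F(\beta)$ have
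total degree $O(|\beta|+1)$ in the $c_i$.

To treat all characteristics together, we call \emph{modulus} either a prime $p$ or
$p=\infty$. For a prime, $\ZZ_{(p)}$ is the ring of rationals with denominator prime
to $p$. We put $\ZZ_{(\infty)}=\QQ$ and agree that the only multiple of $\infty$
is $0$. Accordingly, $\lfloor n/\infty\rfloor$ is $0$ for $n\ge0$ and $-1$ for $n<0$.

\section{The case of powers of a polynomial}\label{sec:example}

This section is a guide to the proof, and nothing later depends on it. Let
$P=z+c_1x+\dots+c_dx^d$ and $f=P^N=\sum_if_ix^i$. The equation $Pf'=NP'f$ gives
\begin{equation}\label{eq:example}
i\,z\,f_i=\sum_{j=1}^d\big((N+1)j-i\big)c_jf_{i-j}.
\end{equation}
Dividing by $i$ means multiplying by a constant. The obstacle is the input $z$.

\subsection{Replacing divisions by quotients}
View $f_i$ as a polynomial in $z$, and let $f_i^{[n]}$ be its quotient in the Euclidean
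division by $z^n$. Taking the quotient of~\eqref{eq:example} by $z^{n+1}$, and using
the binomial theorem, we get
\begin{align*}
i\,f_i^{[n]}&=\sum_{j=1}^d\big((N+1)j-i\big)c_jf_{i-j}^{[n+1]},\\
f_i^{[n]}&=z\,f_i^{[n+1]}+\binom Nn[x^i](P-z)^{N-n}.
\end{align*}
Neither formula divides by $z$. They let us advance in $i$, at the price of lowering
$n$ by one at each step. Thus $d$ consecutive quotients of level $n$ are enough for $n$
steps. We also need the coefficients of powers of $P-z$, but these involve one
parameter fewer.

\subsection{Comments on the general case}
A single run of this kind ends at one position. To reach all positions we bisect. The
data attached to a block of length $w$, which we call its \emph{seed}, consists of a
few quotients of level about $w$, together with a seed for the problem with one
parameter fewer. Suppose the seed of each half of the block can be derived from it in
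$O(w^{1-\varepsilon})$ operations. Then the total cost is
\[
\sum_{w=1,2,4,\dots}\frac Nw\cdot O(w^{1-\varepsilon})=O(N).
\]
Three points need care. The leading coefficient of each recurrence must be a
polynomial in the inputs times a polynomial in the indices. The second factor must not
vanish where it is used. Finally, the remainders must form an object of the same kind
as the original one. These are the subjects of the next three subsections.

\section{Rational arrays}\label{sec:arrays}

Throughout, $\xi=(\xi_1,\dots,\xi_m)$ are indeterminates, to be evaluated at indices
$\beta\in\ZZ^m$.

\subsection{Recurrences with separated leading coefficients}

\begin{lemma}\label{lem:rec}
Let $F$ be a rational array over $S$ in dimension $m$. There exist a rational array
$Y$ over $S$, whose components include those of $F$, and affine forms
$\ell_j=a_j+e_j$ for $1\le j\le J$, with $a_j\in\ZZ[\xi]$ linear and $e_j\in\ZZ$, such
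that the following holds. For each $v\in\ZZ^m$ there are $\Delta_v\in S\setminus\{0\}$,
a matrix $A_v$ over $S[\xi]$, and a power $b_v$ of
\[
b_v^\circ=\prod_{j=1}^J\ \prod_{1\le e\le a_j(v)}\big(\ell_j(\xi)+e\big)
\]
for which
\begin{equation}\label{eq:rec}
\Delta_v\,b_v(\beta)\,Y(\beta+v)=A_v(\beta)\,Y(\beta)\qquad\text{for all }\beta\in\ZZ^m.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi/\Psi$ be the generating series of $F$, let $\KK$ be the fraction field of
$S$, and let $\mathcal O=\KK[X^{\pm1},1/\Psi]$. The variety
$U=\operatorname{Spec}\mathcal O$ is smooth and affine of dimension $m$. Embed it as a
closed subvariety of an affine space and take its projective closure. By Hironaka's
theorem~\cite{Hir}, a sequence of blow-ups with centres over the hyperplane at infinity
gives a smooth projective variety $V\supset U$ such that
$V\setminus U=D_1\cup\dots\cup D_J$ is a divisor with simple normal crossings. Add a
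relatively ample divisor supported on the $D_j$ to a large multiple of the pull-back of
that hyperplane. This gives an ample divisor $H=\sum h_jD_j$ with all $h_j>0$.

For a divisor $E$ supported on the $D_j$, let $\Omega^q(E)$ be the sheaf of $q$-forms
with logarithmic poles along $\bigcup D_j$, twisted by $E$. Call $E$ \emph{good} if no
$\Omega^q(E)$ has higher cohomology. By Serre's vanishing theorem~\cite[III.5.3]{Har},
all large multiples of $H$ are good.

\emph{The array $Y$.} Put $\omega=\bigwedge_idX_i/X_i$. Fix a good $E=\sum e_jD_j$ so
large that the finite-dimensional space
\[
\mathcal W=\{g\in\mathcal O:\ g\omega\in H^0(V,\Omega^m(E))\}
\]
contains the components of $\Phi/\Psi$. Complete these components to a family
$(g_i)$ of elements of $S[X^{\pm1},1/\Psi]$ that spans $\mathcal W$ over $\KK$. Set
\[
Y(\beta)=\big([X^\beta]g_i\big)_i,\qquad
a_j(\xi)=\sum_i\xi_i\operatorname{ord}_{D_j}(X_i).
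\]

\emph{A quasi-isomorphism.} Fix $v$. The polynomial $b_v^\circ$ is nonzero; let
$\Lambda=\KK[\xi][1/b_v^\circ]$. For any divisor $E_1$ supported on the $D_j$, let
$\Cx(E_1)$ be the complex $\Omega^\bullet(E_1)\otimes_\KK\Lambda$ with differential
\[
\nabla=d-\sum_i\xi_i\frac{dX_i}{X_i}\wedge{}.
\]
Let $e$ be the coefficient of $D_j$ in $E_1$. We claim that
$\Cx(E_1-D_j)\to\Cx(E_1)$ is a quasi-isomorphism if $a_j(\xi)+e$ is a unit of
$\Lambda$.

Near a closed point of $D_j$, choose local coordinates $t_1,\dots,t_m$ such that $D_j$
is $t_1=0$ and each other boundary component through the point is a coordinate
hyperplane. Let $\iota$ be the contraction with $\theta=t_1\partial/\partial t_1$. It
preserves both complexes, and Cartan's formula gives
\[
\iota\nabla+\nabla\iota=\operatorname{Lie}_\theta-\sum_i\xi_i\,\theta(X_i)/X_i.
\]
The Lie derivative kills the local basis of logarithmic forms built from the
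$dt_i/t_i$ and $dt_i$. On the quotient complex it therefore acts as multiplication by
$-e$. Moreover $\theta(X_i)/X_i\equiv\operatorname{ord}_{D_j}(X_i)\bmod t_1$. So
multiplication by $a_j(\xi)+e$ is locally homotopic to zero on the quotient complex.
If it is a unit, the quotient is acyclic, which proves the claim.

\emph{The recurrence.} Let $E'=E+\sum_j\max(a_j(v),0)D_j$. Going from $E$ to $E'$ one
component at a time, the claim shows that $\Cx(E)\to\Cx(E')$ is a quasi-isomorphism.
Since $\operatorname{ord}_{D_j}(X^{-v})=-a_j(v)$, each $X^{-v}g_i\omega$ is a global
section of $\Omega^m(E')$. It defines a class in the hypercohomology
$\mathbb H^m(\Cx(E'))$, and this class comes from $\mathbb H^m(\Cx(E))$.

For a good divisor, the hypercohomology is that of the complex of global sections. So
the class is represented by $g\omega$ for some $g\in\mathcal W\otimes\Lambda$. Now map
to $\Cx(E'')$, for a good $E''\ge E'$. The form $(X^{-v}g_i-g)\omega$ has class zero
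there, so it is the image under $\nabla$ of a global $(m-1)$-form. Explicitly,
\[
X^{-v}g_i=\sum_{i'}\lambda_{ii'}g_{i'}
+\sum_{n=1}^m\Big(X_n\frac{\partial}{\partial X_n}-\xi_n\Big)\eta_{in},
\qquad\lambda_{ii'}\in\Lambda,\quad\eta_{in}\in\mathcal O\otimes\Lambda.
\]
Multiply by a power $b_v$ of $b_v^\circ$ and by a nonzero $\Delta_v\in S$, so that the
$\lambda$'s lie in $S[\xi]$ and the $\eta$'s in $\mathcal O[\xi]$. Then set $\xi=\beta$
and extract the coefficient of $X^\beta$. The last sum contributes zero, and we
obtain~\eqref{eq:rec}.
\end{proof}

\subsection{Avoiding the singular indices}

Given a modulus $p$, the \emph{label} of $\beta\in\ZZ^m$ is the vector
$(\lfloor\ell_j(\beta)/p\rfloor)_j$. A \emph{chamber} is the set of all points with a
given label.

\begin{lemma}\label{lem:path}
There is a finite set $\Dir\subset\ZZ^m\setminus\{0\}$, independent of $p$, with the
following property. Any two points $\beta,\beta'$ of one chamber are joined by a path
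of at most $m|\beta'-\beta|$ steps from $\Dir$, made of at most $\#\Dir$ straight
segments, such that:
\begin{enumerate}
\item[(i)] the sequence of steps depends only on $\beta'-\beta$;
\item[(ii)] the path stays in every ball containing $\beta$ and $\beta'$;
\item[(iii)] for each step $\gamma\to\gamma+v$, the integer $b_v(\gamma)$ is a unit of
$\ZZ_{(p)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Prescribing a weak sign for each $a_j$ and each coordinate defines finitely many
rational polyhedral cones, which cover $\ZZ^m$. By Gordan's lemma, the integer points
of each cone form a finitely generated monoid. Let $\Dir$ collect nonzero generators of
all of them.

For each vector $\beta'-\beta$, fix an expression $\sum_vn_vv$ by generators of one
cone, and take the steps in a fixed order, with equal steps consecutive. The steps lie
in one orthant, so $\sum_vn_v\le m|\beta'-\beta|$. The coordinates are monotone along
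the path, which gives (ii). The $\ell_j$ are monotone too, so the label is constant
along the path. Hence no interval $(\ell_j(\gamma),\ell_j(\gamma+v)]$ contains a
multiple of $p$. The factors of $b_v(\gamma)$ lie in these intervals, which gives
(iii).
\end{proof}

\subsection{Quotients and digits}\label{sec:digits}

Let $S=S'[z]$ with $S'=\QQ[c_1,\dots,c_{s-1}]$, and let $\Delta\in S$ be monic in $z$ of
degree $\delta\ge1$. For a rational array $Y$ over $S$, write
\[
Y(\beta)=\sum_{n\ge0}Y_n(\beta)\Delta^n\quad(\deg_zY_n<\delta),\qquad
Y^{[n]}(\beta)=\sum_{i\ge n}Y_i(\beta)\Delta^{i-n}.
\]
We call the $Y_n$ the \emph{digits}, with $Y_n=0$ for $n<0$. The vector $Y^{[n]}$ is
the quotient of $Y$ by $\Delta^n$.

\begin{lemma}\label{lem:digits}
Fix $\nu\ge0$. Let $G(\beta,n)$ list the coefficients with respect to $z$ of
$Y_n(\beta),\dots,Y_{n-\nu}(\beta)$.
\begin{enumerate}
\item[(i)] $G$ is a rational array over $S'$ in dimension $m+1$.
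\item[(ii)] Suppose that $\Delta\,b(\beta)Y(\beta+v)=A(\beta)Y(\beta)$ for all $\beta$,
where $b\in\ZZ[\xi]$ and $A$ is a matrix over $S[\xi]$ with $\deg_zA\le\nu$. Then there
is a matrix $B$ over $S[\xi]$ such that, for all $\beta$ and all $n\ge0$,
\[
b(\beta)\,Y^{[n]}(\beta+v)=A(\beta)\,Y^{[n+1]}(\beta)+B(\beta)\,G(\beta,n).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Phi/\Psi$ be the generating series of $Y$. The ring $S[X]$ is free over
$S'[\Delta][X]$, with basis $1,z,\dots,z^{\delta-1}$. Let $\widetilde\Psi$ be the
determinant of multiplication by $\Psi$. It equals $1$ at $X=0$, and it is divisible by
$\Psi$ in $S[X]$ by the Cayley--Hamilton theorem. Thus
\[
\Phi/\Psi=\sum_{i<\delta}z^i\,\Phi_i/\widetilde\Psi,
\]
where the $\Phi_i$ have entries in $S'[\Delta][X^{\pm1}]$. The ring $S'[\Delta]$ is a
polynomial ring over $S'$. Renaming $\Delta$ as $X_{m+1}$, the fraction
$\Phi_i/\widetilde\Psi$ becomes the generating series of $[z^i]Y_n(\beta)$. Shifting
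$n$ multiplies this series by a power of $X_{m+1}$.

(ii) Take the quotient of both sides by $\Delta^{n+1}$. The left side becomes
$b(\beta)Y^{[n]}(\beta+v)$. Since
$Y=\Delta^{n+1}Y^{[n+1]}+\sum_{i\ge0}\Delta^{n-i}Y_{n-i}$, the right side becomes
\[
A\,Y^{[n+1]}+\sum_{i\ge0}\big(A\,Y_{n-i}\big)\operatorname{quo}\Delta^{i+1}.
\]
The terms with $i>\nu$ vanish for degree reasons. Taking a quotient is $S'[\xi]$-linear,
so we can form $B$ from the blocks $(Az^j)\operatorname{quo}\Delta^{i+1}$, for
$j<\delta$ and $i\le\nu$.
\end{proof}

\section{Computing a rational array along a segment}\label{sec:segments}

\begin{theorem}\label{thm:segment}
Fix a rational array $F$ over $S$ in dimension $m$, a vector $v\in\ZZ^m\setminus\{0\}$
and $\kappa\ge1$. There are $\varepsilon>0$ and an integer $n_0\ge1$ such that, for
every modulus $p\nmid n_0$ and every integer $W$ with $1\le W\le\kappa p$,
division-free programs with inputs $c_1,\dots,c_s$ and constants in $\ZZ_{(p)}$ compute:
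\begin{enumerate}
\item[(a)] all values of $F$ on any given progression $\gamma,\gamma+v,\gamma+2v,\dots$
contained in $\Ball(0,W)$, in length $O(W)$;
\item[(b)] any given value of $F$ in $\Ball(0,W)$, in length $O(W^{1-\varepsilon})$.
\end{enumerate}
The implied constants do not depend on $p$, $W$ or the chosen points.
\end{theorem}

In this section, an \emph{operation} is $+$, $-$, $\times$, or a division by an integer
that is a unit of $\ZZ_{(p)}$. Each divisor will be computed from integer constants by
$+,-,\times$ alone. It is therefore independent of the input, and dividing by it is
multiplying by a constant of $\ZZ_{(p)}$. The $c_i$ are always available, and so is a
fixed finite set of constants in $\ZZ[1/n_0]$. A computation in $\Ball(\beta,w)$ may
also use integer constants of absolute value $O(|\beta|+w)$. Implied constants never
depend on $p$, $\beta$ or $w$.

\subsection{Seeds}

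Let $\mathcal L$ be a finite list of affine forms with integer coefficients, and let
$\mu\ge1$. The \emph{$w$-type} of $\beta$ is the family
\[
\big\lfloor(\ell(\beta)+i)/p\big\rfloor,\qquad\ell\in\mathcal L,\quad i\in\ZZ,\quad|i|\le\mu w.
\]

\begin{definition}\label{def:seed}
A \emph{seed system of range $\kappa$} for $F$ consists of fixed $\mathcal L$, $\mu$,
$n_0$ and $\varepsilon\in(0,1)$, and, for each modulus $p\nmid n_0$, of vectors
$\sigma(\beta,w)$ over $S$ of bounded length. These are indexed by $\beta\in\ZZ^m$ and
integers $0\le w\le\kappa p$, and satisfy the following.
\begin{enumerate}
\item[(S0)] $F(\beta)$ is a subvector of $\sigma(\beta,0)$, in fixed positions.
\item[(S1)] For $w\ge1$, the entries of $\sigma(0,w)$ lie in $\ZZ[1/n_0]$. For
$p=\infty$ they lie in a fixed finite set.
\item[(S2)] If $w\ge1$, $|\alpha|\le w/2$ and $w'\le w/2$, then
$\sigma(\beta+\alpha,w')$ can be computed from $\sigma(\beta,w)$ in
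$O(w^{1-\varepsilon})$ operations.
\item[(S3)] For such $w,\alpha,w'$ and each $w$-type, there are a matrix $T$ over
$S[\xi]$ and $\tau\in\ZZ[\xi]$, of degree $(2w)^{O(1)}$ in $\xi$, such that for all
$\beta$ of that type, $\tau(\beta)$ is a unit of $\ZZ_{(p)}$ and
\[
\tau(\beta)\,\sigma(\beta+\alpha,w')=T(\beta)\,\sigma(\beta,w).
\]
Their coefficients with respect to $\xi$ can be computed in $(2w)^{O(1)}$ operations
$+,-,\times$, those of $\tau$ from integer constants alone.
\end{enumerate}
\end{definition}

Property (S2) makes one move fast. Property (S3) is slower, but it describes many
translates of a move at once.

\subsection{Unrolling with seeds}

In the next two lemmas we fix a rational array $G$ with a seed system $\sigma$ of range
$\kappa$, and a nonzero integer vector $v$. We put $\lambda=2|v|$ and assume
$1\le w\le\kappa p$.

\begin{lemma}\label{lem:bisect}
Let $u\ge1$ be an integer with $\lambda u\le w/2$. Suppose the points
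$\gamma_i=\gamma+iuv$, for $0\le i<n$, lie in $\Ball(\beta,w/2)$. Then all
$\sigma(\gamma_i,\lambda u)$ can be computed from $\sigma(\beta,w)$ in
$O(wu^{-\varepsilon})$ operations.
\end{lemma}

\begin{proof}
We have $n=O(w/u)$. Let $j_0$ be the largest integer with $2^{j_0}\lambda u\le w/2$. For
$j=j_0,\dots,0$, we compute $\sigma(\gamma_i,2^j\lambda u)$ for all $i<n$ divisible by
$2^j$. For $j=j_0$ there are $O(1)$ such seeds, and (S2) gives them from
$\sigma(\beta,w)$. For $j<j_0$, one of $i$ and $i-2^j$, say $i'$, is divisible by
$2^{j+1}$. As $|\gamma_i-\gamma_{i'}|\le2^j\lambda u$, we can apply (S2) to
$\sigma(\gamma_{i'},2^{j+1}\lambda u)$. The total cost is
\[
\sum_{j\ge0}O\big(w/(2^ju)\big)\cdot O\big((2^ju)^{1-\varepsilon}\big)=O(wu^{-\varepsilon}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:unroll}
There is $\varepsilon'>0$ with the following property. Let $A,B$ be given matrices of
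bounded size, whose entries are polynomials in $t$ of bounded degree over a commutative
$\QQ$-algebra containing the ring of $G$. Let $b\in\ZZ[t]$ have bounded degree. Suppose
that, for $0\le t<L$, the point $\gamma+tv$ lies in $\Ball(\beta,w/2)$, the integer
$b(t)$ is a unit of $\ZZ_{(p)}$, and
\begin{equation}\label{eq:inhom}
b(t)\,Z_{t+1}=A(t)\,Z_t+B(t)\,G(\gamma+tv).
\end{equation}
Then $Z_L$ can be computed from $Z_0$ and $\sigma(\beta,w)$ in $O(w^{1-\varepsilon'})$
operations.
\end{lemma}

\begin{proof}
Note that $L\le w+1$. Let $u=\lfloor w^\eta\rfloor$, for a constant $\eta\in(0,1/2]$
chosen below. If $\lambda u>w/2$, then $w$ is bounded. In that case we get each value of
$G$ from (S2) and (S0), and unroll~\eqref{eq:inhom} directly.

Otherwise, cut the $L$ steps into blocks of length $u$, the last one possibly shorter.
Block $i$ starts at $\gamma_i=\gamma+iuv$. Lemma~\ref{lem:bisect} gives all the seeds
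$\sigma_i=\sigma(\gamma_i,\lambda u)$ in $O(wu^{-\varepsilon})$ operations.

The $\lambda u$-type of $\gamma_i$ changes only $O(1)$ times as $i$ grows. Indeed, for
$\ell\in\mathcal L$, the sequence $\ell(\gamma_i)$ is either constant or an arithmetic
progression whose step has absolute value between $u$ and $O(u)$. In the second case,
the part of the type given by $\ell$ can change at $i$ only if $\ell(\gamma_i)$ is within
$O(u)$ of a multiple of $p$. The relevant multiples lie in an interval of length $O(w)$,
and $w\le\kappa p$. So there are $O(1)$ of them, and each accounts for $O(1)$ indices.

We can thus split the block indices into $O(1)$ intervals of constant type, with the
last block forming an interval by itself. Consider one such interval $I$. We describe
blocks of length $u$; a shorter block is treated in the same way. For $0\le t<u$, apply
(S3) at radius $\lambda u$ with $\alpha=tv$ and $w'=0$. By (S0), this gives $\tau_t$ and
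$T_t$ with
\[
\tau_t(\gamma_i)\,G(\gamma_i+tv)=T_t(\gamma_i)\,\sigma_i\qquad(i\in I).
\]
Treat $i$ as an indeterminate, insert these formulas into~\eqref{eq:inhom}, and compose
the $u$ steps. After clearing denominators we get
\begin{equation}\label{eq:giant}
\tau^*(i)\,Z_{(i+1)u}=A^*(i)\,Z_{iu}+B^*(i)\,\sigma_i,\qquad
\tau^*(i)=\prod_{t<u}b(iu+t)\,\tau_t(\gamma_i).
\end{equation}
The integer $\tau^*(i)$ is a unit of $\ZZ_{(p)}$ for $i\in I$. There is a constant
$g\ge1$, independent of $\eta$, such that $\tau^*,A^*,B^*$ have degree $O(u^g)$ in $i$
and are computed in $O(u^g)$ operations.

Evaluate them at all $i\in I$, by multipoint evaluation on groups of $O(u^g)$ points.
Over all intervals, this costs $O((w/u+u^g)\log^3(2u))$. Then
apply~\eqref{eq:giant} block after block, in $O(w/u)$ operations.

Choose $\eta=1/(g+1)$, so that $u^g\le w/u$. Since $\varepsilon<1$, the total cost is
$O(wu^{-\varepsilon})=O(w^{1-\eta\varepsilon})$.
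\end{proof}

\subsection{Constructing seeds}

\begin{proposition}\label{prop:seeds}
Every rational array has a seed system of every range $\kappa\ge1$.
\end{proposition}

\begin{proof}
We use induction on the number $s$ of parameters, for all dimensions $m$ and all ranges
at once. Let $Y$, $\ell_j$, $A_v$, $b_v$, $\Delta_v$ and $\Dir$ be given by
Lemmas~\ref{lem:rec} and~\ref{lem:path}.

\emph{The step relation.} Suppose $s\ge1$, and put $\Delta=c_s\prod_{v\in\Dir}\Delta_v$.
After a substitution $c_i\mapsto c_i+n_ic_s$ for $i<s$, with suitable integers $n_i$, and
a scaling by a rational number, $\Delta$ is monic in $z=c_s$ of positive degree. This
change of inputs costs $O(1)$ operations. Multiplying each $A_v$ by $\Delta/\Delta_v$, we
may replace every $\Delta_v$ by $\Delta$ in~\eqref{eq:rec}. For $v=0$ we
use~\eqref{eq:rec} in the trivial form $b_0=1$, $A_0=\Delta\cdot\mathrm{Id}$.
Lemma~\ref{lem:digits}, with $\nu$ large enough, gives a rational array $G$ in $s-1$
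parameters and matrices $B_v$ such that
\begin{equation}\label{eq:step}
b_v(\gamma)\,Y^{[n]}(\gamma+v)=A_v(\gamma)\,Y^{[n+1]}(\gamma)+B_v(\gamma)\,G(\gamma,n)
\end{equation}
for all $v\in\Dir\cup\{0\}$, $\gamma\in\ZZ^m$ and $n\ge0$.

If $s=0$, the $\Delta_v$ are nonzero rationals, which we absorb into the $A_v$. We put
$\Delta=1$ and $Y^{[n]}=Y$ for all $n$, and we let $G$ be the array of empty vectors in
dimension $m+1$. Then~\eqref{eq:step} holds as well.

\emph{The seeds.} Fix an integer $h\ge4m$. If $s\ge1$, take it so large that
$\deg_zY(\gamma)<hw$ whenever $w\ge1$ and $|\gamma|\le w$. Let $\sigma'$ be a seed system
of range $2h\kappa$ for $G$, with data $\mathcal L',\mu',n_0'$. It exists by induction if
$s\ge1$; for $s=0$, empty vectors form one. Let $n_0$ be a multiple of $n'_0$ that clears
the denominators of the finitely many coefficients of the $A_v$, the $B_v$, and the
fraction defining $Y$.

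For a chamber $\Ch$, let $\beta_\Ch$ be the point of $\Ch$ nearest to $\beta$, with ties
broken lexicographically. Define
\[
\sigma(\beta,w)=\Big(\ \big(Y^{[hw]}(\beta_\Ch)\big)_{\Ch\cap\Ball(\beta,w)\ne\emptyset}\ ,\quad
\sigma'\big((\beta,0),2hw\big)\ \Big),
\]
listing the chambers in the lexicographic order of their labels. On $\Ball(\beta,w)$ each
$\ell_j$ varies by $O(w)$, and $w\le\kappa p$. So only $O(1)$ chambers occur.

\emph{(S0) and (S1).} For $w=0$, the first part of the seed is $Y(\beta)$, which gives
(S0). Let $\beta=0$ and $w\ge1$. If $s\ge1$, the first part is zero by the choice of $h$,
and (S1) follows from (S1) for $\sigma'$. If $s=0$, the seed consists of values of $Y$,
which lie in $\ZZ[1/n_0]$. For $p=\infty$ there are finitely many chambers, and their
points nearest to $0$ do not depend on $w$.

\emph{(S2).} Put $\beta'=\beta+\alpha$, so that $\Ball(\beta',w')\subset\Ball(\beta,w)$.
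The second part of $\sigma(\beta',w')$ comes from that of $\sigma(\beta,w)$ by (S2) for
$\sigma'$. For the first part, let $\Ch$ be a chamber meeting $\Ball(\beta',w')$. It also
meets $\Ball(\beta,w)$, so $Y^{[hw]}(\beta_\Ch)$ is known. We proceed in two stages.
\begin{enumerate}
\item Follow the path of Lemma~\ref{lem:path} from $\beta_\Ch$ to $\beta'_\Ch$,
applying~\eqref{eq:step} at each step. The path stays in $\Ball(\beta,w)$ and has at most
$2mw$ steps. Each step lowers the level by one, so we reach $Y^{[n]}(\beta'_\Ch)$ with
$n\ge hw-2mw\ge hw/2\ge hw'$.
\item Apply~\eqref{eq:step} with $v=0$ until the level is $hw'$.
\end{enumerate}
These stages consist of $O(1)$ straight segments. On a segment with step $v$, starting at
$\gamma$ and level $n$, put $Z_t=Y^{[n-t]}(\gamma+tv)$. Then~\eqref{eq:step} has the
form~\eqref{eq:inhom}, with $G$ evaluated at the points $(\gamma,n-1)+t(v,-1)$. The
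direction $(v,-1)$ is nonzero and belongs to a fixed finite set. The points lie in
$\Ball((\beta,0),hw)$. The leading coefficients are units of $\ZZ_{(p)}$ by
Lemma~\ref{lem:path}(iii). So Lemma~\ref{lem:unroll} applies, with the known seed
$\sigma'((\beta,0),2hw)$. This proves (S2), with $\varepsilon$ the least of the finitely
many exponents involved.

\emph{(S3).} Let $\mathcal L$ consist of the $\ell_j$ and of the forms $\ell'(\xi,0)$ for
$\ell'\in\mathcal L'$. Take $\mu\ge2h\mu'$ so large that $|a_j(\alpha')|\le\mu|\alpha'|$
for all $j$ and $\alpha'$. The $w$-type of $\beta$ then determines the $2hw$-type of
$(\beta,0)$ for $\sigma'$. It also determines the label of $\beta+\alpha'$ for every
$|\alpha'|\le w$. Hence it determines the chambers occurring in the two seeds and the
offsets $\beta_\Ch-\beta$ and $\beta'_\Ch-\beta$. By Lemma~\ref{lem:path}(i), it
determines all the steps of the two stages above.

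Consequently, for all $\beta$ of a given type, we use the same $O(w)$ instances
of~\eqref{eq:step}, at points $\gamma=\beta+\alpha'$ with $\alpha'$ and $n$ independent of
$\beta$. By (S3) and (S0) for $\sigma'$, each $G(\beta+\alpha',n)$ is given by one formula
\[
\tau'(\beta,0)\,G(\beta+\alpha',n)=T'(\beta,0)\,\sigma'\big((\beta,0),2hw\big)
\]
valid on the whole type. The same is true of $\sigma'((\beta',0),2hw')$. Replace $\beta$
by $\xi$, compose the steps, and clear denominators. This gives $T$ and $\tau$, where
$\tau$ is the product of all the $b_v(\xi+\alpha')$ and $\tau'(\xi,0)$ that occur. Each
factor takes unit values on the type. There are $O(w)$ steps, each of which adds
$(2w)^{O(1)}$ to the degree, and $\xi$ has a fixed number of components. So dense
polynomial arithmetic computes $T$ and $\tau$ in $(2w)^{O(1)}$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:segment}]
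Let $\lambda=2|v|$ and $w=2\max(W,\lambda)$. Take a seed system for $F$ of range
$2\max(\kappa,\lambda)$. By (S1), the seed $\sigma(0,w)$ consists of constants of
$\ZZ_{(p)}$. For (a), Lemma~\ref{lem:bisect} with $u=1$ gives $\sigma(\gamma+iv,\lambda)$
for all points of the progression in $O(W)$ operations. Each value of $F$ then costs
$O(1)$, by (S2) and (S0). For (b), apply (S2) once, with $w'=0$.
\end{proof}

\section{Impact on polynomial matrix power}\label{sec:impact}

We now prove Theorem~\ref{thm:main}. As in~\cite[\S4]{BNY}, the three problems are tied
to the powers of $y$ modulo a polynomial.

\subsection{Reduction to one modular power}

Let $\chi\in R[x][y]$ be monic of degree $r$ in $y$, with coefficients of degree at most
$d'\ge1$ in $x$. Write
\[
y^n\bmod\chi=\sum_{i<r}f_{n,i}(x)\,y^i,\qquad f_n=(f_{n,0},\dots,f_{n,r-1}),\qquad
\deg f_{n,i}\le d'n.
\]
Take for $\chi$ the characteristic polynomial of the recurrence, of multiplication by $Q$
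on $R[x][y]/(P)$, or of $M$. In each case $d'=O(1)$, and $\chi$ is obtained in $O(1)$
operations $+,-,\times$. By the recurrence in the first case, and by the Cayley--Hamilton
theorem in the other two, the outputs are
\[
u_N=\sum_if_{N,i}\,u_i,\qquad Q^N\bmod P=\sum_if_{N,i}\,(Q^i\bmod P),\qquad
M^N=\sum_if_{N,i}\,M^i .
\]
Each $f_{N,i}$ is multiplied by an object of bounded size, which costs $O(N^k)$. It
remains to compute $f_N$.

\begin{lemma}\label{lem:small}
For every modulus $p$ and $1\le n\le rp$, a division-free program with constants in
$\ZZ_{(p)}$ computes $f_n$ from $\chi$ in length $O(n^k)$, uniformly in $p$. It is correct
over every commutative $\ZZ_{(p)}$-algebra.
\end{lemma}

\begin{proof}
Take the coefficients of $\chi$ to be indeterminates $c_1,\dots,c_s$. Let $\Theta$ be the
matrix of multiplication by $y$ modulo $\chi$. Then
$\sum_nf_nt^n=(\mathrm{Id}-t\Theta)^{-1}f_0$, and $\det(\mathrm{Id}-t\Theta)$ has constant
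term $1$. So $F(\alpha,n)=[x^\alpha]f_n$ is a rational array in dimension $k+1$, with
entries in $\ZZ[c_1,\dots,c_s]$.

The coefficients of $f_n$ lie on $O(n^{k-1})$ segments parallel to the first axis, inside
$\Ball(0,d'n)$. Apply Theorem~\ref{thm:segment}(a) to each of them, with $\kappa=rd'$. If
$p$ is one of the finitely many primes dividing $n_0$, then $n$ is bounded, and we multiply
by $y$ repeatedly instead. The program has constants in $\ZZ_{(p)}$ and computes the correct
polynomials in $\ZZ_{(p)}[c_1,\dots,c_s]$. It therefore remains correct under any
specialization to a $\ZZ_{(p)}$-algebra.
\end{proof}

\subsection{Characteristic zero}

For $\FF=\QQ$, Lemma~\ref{lem:small} with $p=\infty$ gives the length $O(N^k)$. It remains
to reduce the number of constants.

By the conventions of Section~\ref{sec:segments} and by (S1), the program uses integers of
absolute value $O(N)$, a fixed finite subset of $\ZZ[1/n_0]$, and the inverses of $O(N^k)$
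nonzero integers. The small integers are built from $1$ in $O(N)$ operations. The integers
to be inverted are computed from them by $+,-,\times$ alone, so we can compute all of them
first. Call them $D_1,\dots,D_n$, including $n_0$ in the list.

We now use Montgomery's simultaneous inversion~\cite{Mon}. Form the products
$\Pi_i=D_1\cdots D_i$, with $\Pi_0=1$, and let $D=\Pi_n$. Starting from the constant $1/D$,
the identities
\[
\frac1{D_i}=\Pi_{i-1}\cdot\frac1{\Pi_i},\qquad\frac1{\Pi_{i-1}}=D_i\cdot\frac1{\Pi_i}
\]
give all the inverses in $O(n)$ multiplications. This proves Theorem~\ref{thm:main} for
$\FF=\QQ$.

\subsection{Positive characteristic}\label{sec:charp}

Let $R$ be an $\FF_p$-algebra. If $N<p$, Lemma~\ref{lem:small} applies. Otherwise, write
$N=pn+e$ with $n\ge1$ and $0\le e<p$. Raising $y^n\equiv\sum_if_{n,i}y^i$ to the power $p$
and multiplying by $y^e$ gives
\begin{equation}\label{eq:frob}
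f_{N,j}=\sum_{i<r}f_{n,i}^{\,p}\,f_{pi+e,\,j}\qquad(0\le j<r).
\end{equation}
This leads to the following algorithm.
\begin{enumerate}
\item Compute $f_n$ recursively.
\item Compute $f_{pi+e}$ for $i<r$. As $pi+e<rp$, Lemma~\ref{lem:small} does this in
$O(p^k)$ operations.
\item Compute the $f_{n,i}^{\,p}$, by raising each coefficient to the power $p$ and
replacing $x^\alpha$ by $x^{p\alpha}$. This costs $O(n^k\log p)$.
\item Evaluate~\eqref{eq:frob} term by term. In each product, one factor has $O(n^k)$ terms
and the other has $O(p^k)$, so the cost is $O(n^kp^k)$.
\end{enumerate}
Steps 2--4 cost $O(N^k)$, with a constant independent of $p$. Since $n\le N/2$, the costs of
the successive recursive calls are bounded by a geometric series, and the total is $O(N^k)$.
This completes the proof of Theorem~\ref{thm:main}. \qed

\begin{remark}\label{rem:uniform}
For fixed $r,d,k$, the programs can be written down in time polynomial in $N$, and in
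$\log p$ when $\FF=\FF_p$. The arrays, forms and matrices in the induction of
Proposition~\ref{prop:seeds} are finite data that depend only on $r,d,k$. In particular,
resolution of singularities is not part of the construction for a given $N$. Nearest points,
types and paths are found by exhaustive search in balls of fixed dimension and radius $O(N)$.
The nonzero entries of the initial seeds are coefficients, of index $O(N)$, of one fixed
rational series over $\QQ$. Each divisor is a product of polynomially many integers of
absolute value $O(N)$.
\end{remark}

\section{Perspectives}

For fixed size and degree, the linear bound of~\cite{BNY} needs neither divisions, nor zero
tests, nor characteristic zero. We close with three questions that remain open.

\myparagraph{Programs over $\ZZ$}
Can the constant $1/D$ be removed? Our chambers avoid the multiples of one prime, provided
that this prime is at least a fixed fraction of the exponent. A program over $\ZZ$ would have
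to deal with all small primes at once, without the help of the Frobenius map.

\myparagraph{Dependence on the size and degree}
The induction has as many levels as $\chi$ has coefficients, and each level increases the
dimension of the array and the degree of its denominator. It would be interesting to know
whether $C(r,d,1)$ can be taken polynomial in $r$ and $d$.

\myparagraph{A single coefficient}
In characteristic zero and for fixed $r,d$, Theorem~\ref{thm:segment}(b) computes any one
coefficient of $M(x)^N$ by a division-free program of length $O(N^{1-\varepsilon})$, with
rational constants. With divisions and under a genericity assumption, an exponent close to
$1/2$ is expected~\cite[\S6]{BNY}. Our $\varepsilon$ shrinks at each level of the induction,
and we do not know whether it can be made independent of $r$ and $d$.

\end{document}
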